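# A short proof of the characterization of monotone imitation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oyarzun and Ruf (Econ Theory 41:411-441, 2009) study a finite population whose members share a behavioral rule and sample one another with symmetric, positive probabilities. They characterize the *first-order monotone* rules, under which the share of the population playing first-order stochastically dominant actions is expected to grow. We give a short, self-contained proof of this characterization for arbitrary payoff distributions on $[0,1]$, with no continuity assumption on the rule. Sufficiency, including the strict inequality, follows by exchanging the quantile ranks of two individuals. The symmetry and monotonicity conditions are both derived from one family of three-point distributions.

Keywords: Imitation, Social learning, Stochastic dominance, Quantile functions

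JEL Classification: D81, D83

## 1 Introduction

Someone who copies a successful neighbor may be copying a good decision or merely a lucky one. It is therefore natural to ask which ways of responding to observed payoffs move a population toward better actions, whatever the payoff distributions are. Oyarzun and Ruf [3] answer this question when "better" refers to first-order stochastic dominance. In this paper we give a simpler proof of their answer.

The setting is a finite population with a common behavioral rule. Each individual sees her own action and payoff, and those of one other individual, drawn with symmetric and positive probabilities. The rule is *first-order monotone* (FOM) if the expected share playing a dominant action never falls, and rises whenever that share is strictly between zero and one. Proposition 1 of [3] states that a rule is FOM exactly when it selects only observed actions and its net switching between any two distinct actions has three properties. Net switching changes sign when the two payoffs are exchanged, is non-decreasing in the payoff of the receiving action, and is positive when that payoff is the larger one.

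The difficulty lies in the strict inequality, because net switching may be discontinuous and need not be strictly increasing, and payoff distributions may have atoms. In [3] it is handled by a two-step technical lemma. The first step treats the rule Imitate if Better, through a case analysis of the set where two distribution functions differ. The second step bounds net switching from below away from the diagonal by a covering argument, and then splits it into a truncated part and a remainder.

After setting up the model in Section 2, we replace both steps by one observation in Section 3. Describe each individual's luck by the quantile rank of her payoff, and pair every outcome with the one in which the two individuals exchange ranks. Total net switching over such a pair is never negative. It is positive when both ranks lie between the values of the two distribution functions at a point where these differ. We also shorten the proof of necessity: one expansion yields both symmetry and monotonicity, with no preliminary analysis of actions that have equal distributions. Section 4 applies the argument to two familiar rules, and Section 5 compares the two proofs.

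The model is due to Schlag [5], who ranks actions by expected payoff. The characterization and Lemmas 0 and 1 below are due to Oyarzun and Ruf [3], whose proof is the only earlier one of the full result known to us. We reprove the two lemmas along their lines. Our three-point distributions combine two of their devices, namely giving a small weight to the payoffs being compared and moving a small mass to the endpoints. The quantile description of stochastic dominance is classical; see Lehmann [2]. Del Barrio, Cuesta-Albertos and Matrán [1] review it, together with the weak comparison of two independent draws from ordered distributions. The weak form of the inequality needed for sufficiency belongs to the bivariate characterization of stochastic order of Shanthikumar and Yao [6], extended by Righter and Shanthikumar [4]. We claim no novelty for that weak inequality or for the use of quantiles. Our contribution is the direct argument for strictness and the single test for necessity. No result from these papers is assumed.

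## 2 Framework

Let $W$ be a finite population with $|W|\ge 2$, and let $A$ be a finite set of actions. A *state* $s:W\to A$ records the action each individual currently plays. An *environment* $(F_a)_{a\in A}$ assigns to each action a payoff distribution on $[0,1]$. We identify a distribution with its distribution function and write $\delta_x$ for the point mass at $x$.

Individual $c$ observes $d\neq c$ with probability $\pi(c,d)$, where
$$\pi(c,d)=\pi(d,c)>0,\qquad \sum_{d\ne c}\pi(c,d)=1 .$$
A *behavioral rule* is a function $L:A\times[0,1]\times A\times[0,1]\to\Delta(A)$, Borel measurable so that the expectations below are defined. An individual who obtained $x$ from $a$, and saw someone obtain $y$ from $b$, next plays $e$ with probability $L(a,x,b,y)_e$. The two payoffs are drawn independently. For $S\subseteq A$, let $p(S)$ be the share of the population currently playing an action in $S$. The expected share in the next period is
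$$p'(S)=\frac1{|W|}\sum_{c\in W}\sum_{d\neq c}\pi(c,d)\iint \sum_{e\in S}L(s(c),x,s(d),y)_e\,dF_{s(c)}(x)\,dF_{s(d)}(y).$$

We write $G$ fosd $F$ if $G(t)\le F(t)$ for all $t$, and $G$ sfosd $F$ if in addition $G\ne F$. The set of dominant actions, which may be empty, is
$$A^*:=\{a\in A: F_a \text{ fosd } F_b \text{ for all } b\in A\}.$$

For distinct actions $a$ and $b$, the *net-switching function* from $a$ to $b$ and its expectation are
$$g_{ab}(x,y):=L(a,x,b,y)_b-L(b,y,a,x)_a,\qquad N_{ab}(F,G):=\iint g_{ab}(x,y)\,dF(x)\,dG(y).$$
By definition, $|g_{ab}|\le1$ and
$$g_{ba}(x,y)=-g_{ab}(y,x). \tag{1}$$

## 3 First-order monotone behavioral rules

We begin with the two definitions that appear in the characterization.

**Definition 1.** A rule is FOM if, in every environment and every state, $p'(A^*)\ge p(A^*)$, and the inequality is strict whenever $0<p(A^*)<1$.

**Definition 2.** A rule $L$ is imitative if $L(a,x,b,y)$ is always concentrated on $\{a,b\}$.

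We keep the sampling probabilities $\pi$ fixed. The conditions obtained below do not involve $\pi$, so the same characterization holds if Definition 1 is imposed for every admissible $\pi$, as in [3].

The first lemma counts the individuals who enter and leave a set of actions.

**Lemma 0.** *If $L$ is imitative, then for every $S\subseteq A$,*
$$p'(S)-p(S)=\frac1{|W|}\sum_{c:\,s(c)\notin S}\ \sum_{d:\,s(d)\in S}\pi(c,d)\,N_{s(c)s(d)}\big(F_{s(c)},F_{s(d)}\big).$$

*Proof.* An individual can enter or leave $S$ only by copying someone on the other side. Let $c$ play $a\notin S$ and let $d$ play $b\in S$. The probabilities that $c$ observes $d$ and enters, and that $d$ observes $c$ and leaves, are respectively
$$\pi(c,d)\iint L(a,x,b,y)_b\,dF_a(x)\,dF_b(y)\quad\text{and}\quad \pi(d,c)\iint L(b,y,a,x)_a\,dF_a(x)\,dF_b(y).$$
Their difference is $\pi(c,d)N_{ab}(F_a,F_b)$. Sum over these pairs and divide by $|W|$. □

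The next lemma reduces first-order monotonicity to a condition on two actions at a time.

**Lemma 1.** *A rule $L$ is FOM if and only if:*

*(i) $L$ is imitative.*

*(ii) $N_{ab}(F,G)>0$ whenever $a\neq b$ and $G$ sfosd $F$.*

*Proof.* Sufficiency:
Each action in $A^*$ strictly dominates each action outside $A^*$, since two actions with the same distribution are both dominant or both not. Hence every term in Lemma 0 with $S=A^*$ is positive. The sum has at least one term exactly when $0<p(A^*)<1$.

Necessity of (i):
Fix payoffs $x,y$ and actions $a,b$, possibly equal. Give $a$ and $b$ the distribution $\frac13(\delta_x+\delta_y+\delta_1)$ and all other actions $\delta_0$, so that $A^*=\{a,b\}$. Let one individual $c$ play $a$ and everyone else play $b$. Then $p(A^*)=1$, and so $p'(A^*)=1$. Since $c$ sees $(a,x,b,y)$ with positive probability, $L(a,x,b,y)$ is concentrated on $\{a,b\}$.

Necessity of (ii):
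Give $b$ the distribution $G$ and all other actions $F$, so that $A^*=\{b\}$. Again let $c$ play $a$ and everyone else play $b$. Then $0<p(A^*)<1$, and Lemma 0 gives $0<p'(A^*)-p(A^*)=N_{ab}(F,G)/|W|$. □

We can now prove the characterization.

**Proposition 1** (Oyarzun and Ruf [3]). *A rule $L$ is FOM if and only if:*

*(i) $L$ is imitative.*

*(ii) For all distinct[^1] $a,b\in A$ and all $x,y\in[0,1]$:*

- *(ii.1) $g_{ab}(x,y)=-g_{ab}(y,x)$.*
- *(ii.2) $g_{ab}(x,\cdot)$ is non-decreasing.*
- *(ii.3) $g_{ab}(x,y)>0$ if $y>x$.*

[^1]: The restriction to distinct actions is implicit in [3]. For an imitative rule, the formula for $g_{aa}$ gives zero.

*Proof.* By Lemma 1, it suffices to show that Condition (ii) here is equivalent to Condition (ii) of that lemma. Fix $a\ne b$ and write $g=g_{ab}$.

Necessity of (ii.3):
If $y>x$, then $\delta_y$ sfosd $\delta_x$, so $g(x,y)=N_{ab}(\delta_x,\delta_y)>0$.

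Necessity of (ii.1) and (ii.2):
Fix $x,y,z\in[0,1]$ with $y\le z$. For $\varepsilon>0$, let
$$F=\frac{\delta_x+\varepsilon\delta_y+\varepsilon^2\delta_0}{1+\varepsilon+\varepsilon^2},\qquad G=\frac{\delta_x+\varepsilon\delta_z+\varepsilon^2\delta_1}{1+\varepsilon+\varepsilon^2}.$$
The last terms ensure that $G$ sfosd $F$, even if $y=z$. Since $g$ is bounded,
$$0<(1+\varepsilon+\varepsilon^2)^2N_{ab}(F,G)=g(x,x)+\varepsilon\big[g(x,z)+g(y,x)\big]+O(\varepsilon^2). \tag{2}$$
Letting $\varepsilon\to0$ gives $g(x,x)\ge0$. The same holds for $g_{ba}$, so $g(x,x)=0$ by (1). Dividing (2) by $\varepsilon$ and letting $\varepsilon\to0$ now gives
$$g(x,z)+g(y,x)\ge0. \tag{3}$$
For $z=y$, replacing $g_{ab}$ by $g_{ba}$ changes the sign of the left side of (3), again by (1). Both versions are non-negative, so both vanish, which is (ii.1). Then (3) reads $g(x,z)\ge g(x,y)$, which is (ii.2).

Sufficiency:
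Let $G$ sfosd $F$. For $u\in(0,1)$, define the quantiles
$$X(u):=\min\{x:F(x)\ge u\},\qquad Y(u):=\min\{y:G(y)\ge u\}.$$
Then $X(u)\le t$ if and only if $u\le F(t)$, and likewise for $Y$ and $G$. Thus $X$ and $Y$ have distributions $F$ and $G$ under Lebesgue measure, and $X\le Y$ because $G\le F$. Writing $N_{ab}(F,G)$ as an integral over the two ranks, once in each order, we get
$$2N_{ab}(F,G)=\int_0^1\!\!\int_0^1\big[g(X(u),Y(v))+g(X(v),Y(u))\big]\,du\,dv. \tag{4}$$
By (ii.2) and (ii.1), the integrand is everywhere at least
$$g(X(u),X(v))+g(X(v),X(u))=0 .$$
Choose $t$ with $G(t)<F(t)$, and let $I:=(G(t),F(t))$. On $I$ we have $X\le t<Y$. By (ii.3), both terms of the integrand are therefore positive on the square $I\times I$, which has positive area. Hence $N_{ab}(F,G)>0$. □

## 4 Examples

Under Schlag's [5] Proportional Imitation rule, an individual with payoff $x$ copies an observed action with payoff $y$ with probability $\max\{y-x,0\}$, and otherwise keeps her action. Here $g_{ab}(x,y)=y-x$. Under Imitate if Better, she copies if $y>x$, keeps her action if $y<x$, and tosses a fair coin if $y=x$. Here $g_{ab}(x,y)=\operatorname{sign}(y-x)$. As noted in [3], both rules satisfy the conditions of Proposition 1.

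For Imitate if Better, the proof also measures the improvement. The integrand in (4) equals $2$ on $I\times I$, so whenever $G$ sfosd $F$,
$$N_{ab}(F,G)\ \ge\ \sup_t\,\big(F(t)-G(t)\big)^2 .$$
This bound is attained. For $\kappa\in(0,1]$, take $F=(1-\kappa)\delta_0+\kappa\delta_{1/2}$ and $G=(1-\kappa)\delta_0+\kappa\delta_1$. Then $N_{ab}(F,G)=\kappa-\kappa(1-\kappa)=\kappa^2$, which equals the right side.

## 5 Discussion

The sufficiency argument uses each of the three conditions once. Monotonicity lowers $Y$ to $X$ in (4), antisymmetry cancels the two resulting terms, and positivity supplies the square $I\times I$. Only pointwise positivity on that square is needed. This is why the uniform lower bound, the covering and the truncation in Appendix A of [3] can be dropped, along with the separate treatment of Imitate if Better. Atoms cause no case distinction, because ranks are uniformly distributed whatever $F$ and $G$ are.

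The proof of necessity in [3] first establishes, by a perturbation, that expected net switching vanishes between actions with equal distributions. It then uses separate environments for the value on the diagonal, for antisymmetry and for monotonicity. Here all three are read from the first two coefficients of (2). The statement about equal distributions, which underlies the property called impartiality in [3], becomes a consequence, since (ii.1) gives $N_{ab}(F,F)=0$.
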